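\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Identifying the Hidden Layers of Deep Gaussian Processes from a Single Sample Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the hidden layers of a deep Gaussian process are determined by its input--output function. We consider Mat\'ern-type layers with a common non-integer smoothness $\nu>1$, any depth, and any input and hidden dimensions of at least two. We prove that one sample path on the whole input space almost surely determines the depth, the widths and every layer, up to orthogonal maps and rescalings of the hidden spaces. Its restriction to an arbitrarily small open set still determines the depth and, up to scale, the metric that each hidden layer induces on that set. Consequently, for prior-almost every truth, the posterior given noisy regression data with fully supported inputs concentrates on the true hidden representations, modulo these symmetries.
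\end{abstract}

\section{Introduction}

Learning intermediate representations is a central aim of deep learning. A standard Bayesian model for this purpose is the deep Gaussian process \citep{DL13}, a composition $f=g_L\circ\cdots\circ g_1$ of independent Gaussian random maps. It is used in regression and classification \citep{SD17} and in the emulation of computer experiments \citep{SGH23}. Its theory has mainly dealt with the behavior of the prior at large depth \citep{DRAG14,DGST18,KM26} and with the rate at which the posterior learns $f$ \citep{FS23}. In this paper we study whether the hidden layers themselves can be learned.

There is reason to expect that they cannot. Many compositions explain the same data, and the posterior is observed to be multimodal \citep{HHM18}. \citet{U20} call this ambiguity \emph{compositional uncertainty} and design inference schemes that retain it. How much of it survives when the data determine $f$ exactly? To our knowledge this question has been open even for one hidden layer. Three difficulties stand in the way of identification.
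\begin{description}
\item[(1)] We have $g_2\circ g_1=(g_2\circ\phi^{-1})\circ(\phi\circ g_1)$ for every diffeomorphism $\phi$. The factorizations of $f$ thus form an infinite-dimensional family, all of which lies in the support of the prior.
\item[(2)] Only one realization is observed, so no covariance function is available. When the layers are equally smooth, their fluctuations enter the output at the same order, and none dominates the others.
\item[(3)] A layer need not be injective. If it is wider than its input, the next layer is evaluated only along a thin surface, and lengths measured on a surface do not in general determine its shape.
\end{description}

For networks with finitely many weights, identifiability theorems go back to \citet{F94} for deep sigmoidal networks; see \citet{PL20} and \citet{RK20} for ReLU networks. For Gaussian layers, the closest results concern a single deformation of an isotropic field. \citet{PM99} identify the deformation from the correlation function. \citet{GP00} and \citet{AS08} estimate it from one realization. \citet{AC09} prove that a smooth invertible deformation of the plane can be estimated consistently from one realization, up to a rigid motion. In dimension one, \citet{B93} recovers two Brownian motions from their composition, up to sign. All these results on Gaussian fields involve a composition of only two maps.

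We answer the question at arbitrary depth, for Mat\'ern-type layers with a common non-integer smoothness $\nu>1$ and with input and hidden dimensions at least two. This includes the usual choices $\nu=3/2$ and $\nu=5/2$, and the output may be scalar. On the whole input space, $f$ determines the entire network up to linear similarities of the hidden spaces (Theorem \ref{thm:global}). On any open set it determines the depth and the metrics induced by the hidden layers (Theorem \ref{thm:metric}). On a connected open set it determines the hidden representations themselves, provided that the widths do not increase and $\nu>2$ (Theorem \ref{thm:bounded}). The posterior is consistent for all these objects (Theorem \ref{thm:posterior}). Unlike the theorem of \citet{AC09}, ours hold for prior-almost every network and do not come with a closed-form estimator.

The proof starts from local asymptotic self-similarity \citep{Fa02}. At small scales, a smooth function of the layers' Jacobians fluctuates like a sum of self-similar tangent fields, one for each layer. We measure this sum by quadratic variations, as in \citet{IL97} and \citet{AC09}. Its terms can be separated because their variances have different complex singularities; singularities also reveal the layers in \citet{F94}. The separated terms are again functions of the Jacobians, so the operation can be repeated. To pass from lengths to Euclidean distances, we adapt a principle of scenery reconstruction \citep{M99,LM02}: the shortest passage between two recognizable places is straight.

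Section \ref{sec:class} introduces the model. Section \ref{sec:qv} computes the quadratic variations and separates them by layer. Section \ref{sec:id} proves the identification theorems, Section \ref{sec:post} applies them to the posterior, and Section \ref{sec:concl} concludes.

\section{A Class of Deep Gaussian Processes}
\label{sec:class}

For non-integer $\alpha>0$, let $C^\alpha$ be the class of maps whose derivatives of order $\lfloor\alpha\rfloor$ are locally H\"older with exponent $\alpha-\lfloor\alpha\rfloor$. Put $C^{\nu-}=\bigcap_{\alpha<\nu}C^\alpha$. We write $\|\cdot\|$ for the Frobenius norm. A \emph{linear similarity} is a map $sO$ with $s>0$ and $O$ orthogonal.

\begin{defn}[Mat\'ern-type field]
A random map $g:\R^n\to\R^p$ is of Mat\'ern type with smoothness $\nu$ if its coordinates are i.i.d.\ centered stationary Gaussian fields whose spectral density $\sigma$ is continuous, positive and radial, and satisfies
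\begin{equation}
\label{eq:tail}
|\omega|^{2\nu+n}\sigma(\omega)\xrightarrow[|\omega|\to\infty]{}\kappa\in(0,\infty).
\end{equation}
\end{defn}

The Mat\'ern kernel corresponds to $\sigma(\omega)=\kappa(\lambda^2+|\omega|^2)^{-\nu-n/2}$. For $\nu>1$ we use the following standard facts \citep{S99,Bo98}.
\begin{description}
\item[(F1)] The paths belong to $C^{\nu-}$. If $y\ne y'$, then $g(y)\ne g(y')$ almost surely. The entries of the Jacobian $Dg(y)$ are i.i.d.\ nondegenerate Gaussian variables.
\item[(F2)] The Cameron--Martin space of each coordinate is the Sobolev space $H^{\nu+n/2}(\R^n)$, with an equivalent norm. Hence adding a function in $C_c^\infty$ gives an equivalent law. If $\varphi_1,\dots,\varphi_N$ are linearly independent elements of this space with Gram matrix $\Sigma$, then the coordinate can be written as $g^\circ+\sum_i\xi_i\varphi_i$, where $\xi\sim\mathcal N(0,\Sigma^{-1})$ is independent of $g^\circ$.
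\item[(F3)] The field is ergodic, since its covariance vanishes at infinity. Let $z$ be uniform on the centered ball of radius $T\to\infty$. By the ergodic theorem of \citet{W39}, for almost every path the law of $g(z+\cdot)$ converges weakly to the law of $g$, and the mean of $g(z)$ tends to $0$. Here $C^1(\R^n,\R^p)$ carries the topology of local $C^1$ convergence. In particular, almost every path has dense range.
\end{description}

\begin{defn}[Network]
A network of depth $L$ is a sequence of $C^1$ maps $g_l:\R^{d_{l-1}}\to\R^{d_l}$, $1\le l\le L$, where $d_0,\dots,d_{L-1}\ge2$ and $d_L\ge1$. Its representations are $h_0=\mathrm{id}$ and $h_l=g_l\circ h_{l-1}$, and its output is $f=h_L$. Its tails are the networks $(g_l,\dots,g_L)$, $1\le l\le L$. Its state at $x$ is
$$
W(x)=\big(W_1(x),\dots,W_L(x)\big),\qquad W_l(x)=Dg_l\big(h_{l-1}(x)\big).
$$
\end{defn}

On the state space $\mathcal W=\prod_l\R^{d_l\times d_{l-1}}$ we define
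$$
J_0=I,\qquad J_l=W_l\cdots W_1,\qquad Q_l=J_l^TJ_l,\qquad \overline Q_l=Q_l/\tr Q_l.
$$
At the state $W(x)$ we have $J_l=Dh_l(x)$. Thus $Q_l$ is the metric that layer $l$ induces on the inputs: it gives the length of the image under $h_l$ of every $C^1$ curve. We work under the following condition.

\medskip
\noindent\textbf{Assumption $(\mathcal A)$:} Given its \emph{specification} (smoothness, depth, widths and spectral densities), the network has independent layers of Mat\'ern type with a common smoothness $\nu\in(1,\infty)\setminus\mathbb N$. The specification may be random, except for $d_0$ and $d_L$.
\medskip

We express identifiability by comparing two networks that satisfy Assumption $(\mathcal A)$ on one probability space, \emph{with arbitrary dependence between them}. Objects attached to the second network carry a tilde. A quantity is identified on an open set $U\neq\emptyset$ if it agrees for the two networks almost surely on the event $\{f=\tilde f\text{ on }U\}$.

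\section{Quadratic Variations of Networks Satisfying Assumption $(\mathcal A)$}
\label{sec:qv}

\subsection{Localized Increments of Compositions}

Fix an integer $m>\nu$ and put
$$
\Delta_v\varphi(x)=\sum_{j=0}^m(-1)^{m-j}\binom mj\varphi(x+jv).
$$
This operator annihilates polynomials of degree less than $m$. Hence $\Delta_v\varphi=O(|v|^\alpha)$ locally uniformly if $\varphi\in C^\alpha$ and $\alpha<m$. At the scale relevant to us, it obeys two chain rules.

\begin{lem}
\label{lem:chain}
Let $\varphi,w\in C^{(\nu-1)-}$, let $h\in C^{\nu-}$, and let $F$ be smooth near the range of $w$. As $\delta\to0$, uniformly for $(x,u)$ in compact sets,
\begin{align}
\Delta_{\delta u}(\varphi\circ h)(x)&=\big(\Delta_{\delta Dh(x)u}\varphi\big)(h(x))+o(\delta^{\nu-1}),\label{eq:inner}\\
\Delta_{\delta u}(F\circ w)(x)&=DF(w(x))\,\Delta_{\delta u}w(x)+o(\delta^{\nu-1}).\label{eq:outer}
\end{align}
\end{lem}

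\begin{proof}
Choose a non-integer $a\in(0,\nu-1)$ such that $a+b^2>\nu-1$, where $b=\min(a,1)$.

For (\ref{eq:inner}), put $y=h(x)$ and $v=Dh(x)u$. Write $\varphi=P+R$, where $P$ is the Taylor polynomial of degree $\lfloor a\rfloor$ at $y$. Then $\Delta_{\delta v}P=0$. Since $P\circ h\in C^{1+a}$, we also have $\Delta_{\delta u}(P\circ h)(x)=O(\delta^{1+a})$. The points $h(x+j\delta u)$ and $y+j\delta v$ lie within $O(\delta)$ of $y$ and within $O(\delta^{1+b})$ of each other. If $a<1$, the values of $R$ at these two points differ by $O(\delta^{a(1+a)})$. If $a>1$, then $DR=O(\delta^{a-1})$ between them, so the values differ by $O(\delta^{a+1})$. In both cases the total error is $O(\delta^{a+b^2})$.

For (\ref{eq:outer}), write $w=P+R$ with $P$ the Taylor polynomial of degree $\lfloor a\rfloor$ at $x$. At the points $x+j\delta u$ we have $R=O(\delta^a)$ and $P-w(x)=O(\delta^b)$. Therefore
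$$
F\circ w=F\circ P+DF(w(x))R+O(\delta^{a+b})
$$
at these points. Finally, $\Delta_{\delta u}(F\circ P)(x)=O(\delta^m)$ and $\Delta_{\delta u}R=\Delta_{\delta u}w$.
\end{proof}

The next observation will let us read the position of a layer from its metric. We write $\nabla_l$ for the gradient with respect to the matrix $W_l$.

\begin{lem}
\label{lem:order}
At a state with $\rank J_k\ge2$, we have $\nabla_l\overline Q_k\ne0$ if and only if $l\le k$.
\end{lem}

\begin{proof}
For $l>k$, the function $\overline Q_k$ does not depend on $W_l$. Let $l\le k$, and choose $a,b$ such that $J_ka$ and $J_kb$ are linearly independent. Then so are $J_{l-1}a$ and $J_{l-1}b$. Let the matrix $M$ fix the first of these vectors and annihilate the second. Replacing $W_l$ by $W_l(I+tM)$ multiplies $(a^T\overline Q_ka)/(b^T\overline Q_kb)$ by $(1+t)^2$.
\end{proof}

Call a state \emph{generic} if $\rank J_l=\min_{k\le l}d_k$ for all $l\le L$, and $\overline Q_0,\dots,\overline Q_{L-1}$ are distinct. Generic states form an open set. By Lemma \ref{lem:order}, $\overline Q_k-\overline Q_j$ is not constant when $j<k<L$. Hence the non-generic states lie in a proper algebraic subset of $\mathcal W$.

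\subsection{Variation of a Function of the State}

Fix a sequence $\delta_j\downarrow0$, and let $\varphi$ be a continuous vector-valued function on an open set $V\subset\R^{d_0}$. A continuous function $[\varphi]$ on $V\times\R^{d_0}$ is the \emph{variation of order $\nu$} of $\varphi$ if
$$
\delta_j^{2-2\nu}\iint\chi(x,u)\,|\Delta_{\delta_ju}\varphi(x)|^2\,dx\,du\longrightarrow\iint\chi\,[\varphi]\,dx\,du
\quad\text{for all }\chi\in C_c(V\times\R^{d_0}).
$$
When it exists, it is unique and depends only locally on $\varphi$.

\begin{defn}[Regular network]
A deterministic network is regular of order $\nu\in(1,m)\setminus\mathbb N$ if the following hold.
\begin{description}
\item[(R1)] Every layer belongs to $C^{\nu-}$.
\item[(R2)] The state $W(x)$ is generic for a dense set of $x$.
\item[(R3)] There are matrix functions
\begin{equation}
\label{eq:C}
C_l(v)=|v|^{2\nu-4}\big(a_l|v|^2I+b_lvv^T\big),\qquad C_l(0)=0,
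\end{equation}
positive definite for $v\ne0$, with the following property. For every smooth map $F=(F_i)$ on an open set $\mathcal O\subset\mathcal W$, the variation of $F\circ W$ on $W^{-1}(\mathcal O)$ exists and equals
\begin{equation}
\label{eq:var}
[F\circ W](x,u)=\sum_{l=1}^L\Gamma_l^F(W(x),u),\qquad
\Gamma_l^F(W,u)=\sum_i\tr\big(\nabla_lF_i\,C_l(J_{l-1}u)\,\nabla_lF_i^T\big).
\end{equation}
\end{description}
\end{defn}

We put $c_l=a_l+b_l>0$, so that $v^TC_l(v)v=c_l|v|^{2\nu}$.

\begin{prop}
\label{prop:regular}
Let two networks satisfy Assumption $(\mathcal A)$. There is a deterministic sequence $\delta_j\downarrow0$ such that, almost surely on $\{\nu,\tilde\nu<m\}$, all tails of both networks are regular. The functions $C_l$ depend only on $m$ and the specification.
\end{prop}

\begin{proof}
Consider one network, and condition on its specification. Property (R1) follows from (F1). By (F1) and stationarity, the entries of $W(x)$ are independent nondegenerate Gaussian variables whose law does not depend on $x$. So $W(x)$ is almost surely generic at all rational $x$, which gives (R2).

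To prove (R3), fix $l$ and write $n=d_{l-1}$. For $z=(x,u)$ put
$$
y=h_{l-1}(x),\qquad v=Dh_{l-1}(x)u,\qquad \xi_l^\delta(z)=\delta^{1-\nu}(\Delta_{\delta v}Dg_l)(y).
$$
Given $g_1,\dots,g_{l-1}$, the rows of $\xi_l^\delta$ are i.i.d.\ centered Gaussian fields. After the substitution $\omega\mapsto\omega/\delta$, the covariance matrix of one row at two points $z,z'$ is
\begin{equation}
\label{eq:cov}
\int e^{i\omega\cdot(y-y')/\delta}\,(e^{i\omega\cdot v}-1)^m(e^{-i\omega\cdot v'}-1)^m\,\omega\omega^T\,\delta^{-2\nu-n}\sigma_l(\omega/\delta)\,d\omega.
\end{equation}
By (\ref{eq:tail}), the factor $\delta^{-2\nu-n}\sigma_l(\omega/\delta)$ is at most a constant times $|\omega|^{-2\nu-n}$ and tends to $\kappa_l|\omega|^{-2\nu-n}$. Since $1<\nu<m$, the integrand without its first factor converges in $L^1$. Moreover, (\ref{eq:cov}) is bounded uniformly in $\delta$ for $z,z'$ in a compact set $K$.

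For $z=z'$, the limit of (\ref{eq:cov}) is
$$
C_l(v):=\kappa_l\int|e^{i\omega\cdot v}-1|^{2m}\,\omega\omega^T|\omega|^{-2\nu-n}\,d\omega.
$$
This matrix is positive definite for $v\ne0$ and homogeneous of degree $2\nu-2$. It satisfies $C_l(Ov)=OC_l(v)O^T$ for orthogonal $O$, so it has the form (\ref{eq:C}).

For $y\ne y'$, the limit of (\ref{eq:cov}) is zero by the Riemann--Lebesgue lemma. By (F1), induction on $l$ and Fubini's theorem, almost surely $y\ne y'$ for almost every pair $(x,x')$. Let $r_\delta(z,z')$ be the largest absolute entry of (\ref{eq:cov}). Dominated convergence gives $\|r_\delta\|_{L^2(K\times K)}\to0$ almost surely.

Now let $\chi$ be continuous, supported in $K$ and bounded by $1$, and let $\xi$ be an entry of $\xi_l^\delta$. There are two kinds of products to consider.
\begin{description}
\item[Entries from the same layer:] If $\xi'$ is also an entry of $\xi_l^\delta$, then by Isserlis' formula the conditional variance of $\int\chi\xi\xi'$ is at most $2\|r_\delta\|_{L^2(K\times K)}^2$. So this integral converges in probability to the limit of its conditional mean.
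\item[Entries from different layers:] If $\xi'$ is an entry of $\xi_k^\delta$ with $k<l$, it is fixed by the conditioning. Then $\int\chi\xi\xi'$ has conditional mean zero and conditional variance at most $\|r_\delta\|_{L^2(K\times K)}\|\xi'\|_{L^2(K)}^2$. The last factor is bounded in probability by the preceding case. So the integral tends to zero in probability.
\end{description}

These convergences in probability persist when the specification is averaged out. Take a countable family of test functions that is dense among those supported in each ball of integer radius. A diagonal argument gives one sequence $\delta_j$ along which convergence is almost sure for all these test functions and all tails of both networks. Along it the local $L^2$ norms of the $\xi_l^{\delta_j}$ are bounded, so convergence holds for all $\chi\in C_c$ simultaneously.

By Lemma \ref{lem:chain}, locally uniformly,
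$$
\delta^{1-\nu}\Delta_{\delta u}(F_i\circ W)(x)=\sum_l\big\langle\nabla_lF_i(W(x)),\xi_l^\delta(x,u)\big\rangle+o(1).
$$
Square this identity, sum over $i$ and integrate against a test function. Products of entries from different layers or different rows vanish in the limit. The remaining products give (\ref{eq:var}).
\end{proof}

\subsection{Separation of the Layers}

Only the sum in (\ref{eq:var}) is observed. As a function of $u$, its $l$th term is $(u^TQ_{l-1}u)^{\nu-2}$ times a quadratic polynomial, and this suffices to split the sum.

\begin{lem}
\label{lem:sep}
Let $q_1,\dots,q_r$ be pairwise non-proportional positive semidefinite quadratic forms on $\R^d$, each of rank at least two. Let $\theta\in\R\setminus\mathbb Z$ and let $P_1,\dots,P_r$ be polynomials. If $\sum_jq_j^\theta P_j=0$ wherever all $q_j$ are positive, then every $P_j$ is zero.
\end{lem}

\begin{proof}
For $(a,b)$ outside a proper algebraic subset of $\R^{2d}$, the restrictions of the $q_j$ to the plane spanned by $a,b$ are positive definite and pairwise non-proportional. The quadratics $t\mapsto q_j(a+tb)$ then have disjoint pairs of simple non-real roots. Continue the identity analytically in $t$ along a loop from $0$ that winds once around one root of the $j$th quadratic and around no other root. The $j$th term is multiplied by $e^{2\pi i\theta}\ne1$, while the others are unchanged. Subtracting the original identity gives $P_j(a)=0$. This holds for a dense set of $a$.
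\end{proof}

\section{Identification of the Hidden Layers}
\label{sec:id}

\subsection{Observation on an Open Set}

We first recover the depth and the induced metrics.

\begin{thm}
\label{thm:metric}
Let two regular networks have the same output on a nonempty open set $U$. Then $\nu=\tilde\nu$ and $L=\tilde L$, and there are constants $s_l>0$ such that
\begin{equation}
\label{eq:metric}
D\tilde h_l^TD\tilde h_l=s_l^2\,Dh_l^TDh_l\quad\text{on }U,\qquad 1\le l\le L.
\end{equation}
If $L\ge2$, then also
\begin{equation}
\label{eq:psi}
\|W_L\cdots W_2\|^2=s_1^2\,\|\tilde W_L\cdots\tilde W_2\|^2\quad\text{on }U.
\end{equation}
For two networks satisfying Assumption $(\mathcal A)$, these conclusions hold almost surely on $\{f=\tilde f\text{ on }U\}$, and all $s_l$ equal $1$ when the specifications agree.
\end{thm}

\begin{proof}
Let $V$ be the open dense subset of $U$ on which both states are generic. At a generic state, $\Gamma_l^F(W,\cdot)$ is nonzero exactly when $\nabla_lF\ne0$. The function $J_L$ is nonzero there and is linear in each $W_l$. So all $L$ terms of (\ref{eq:var}) are nonzero for $F=J_L$.

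\emph{Smoothness.} Suppose that $\nu<\tilde\nu$. Then $Df=D\tilde f$ belongs to $C^a$ on $U$ for some $a\in(\nu-1,m)$, so its variation of order $\nu$ vanishes. This contradicts the preceding paragraph, since $Df=J_L\circ W$. By symmetry, $\nu=\tilde\nu$.

\emph{Depth.} Call smooth functions $F,\tilde F$ \emph{matched} at $x\in V$ if $F\circ W=\tilde F\circ\tilde W$ near $x$. For a matched pair, (\ref{eq:var}) gives
$$
\sum_{l=1}^L\Gamma_l^F(W(x),u)=\sum_{l=1}^{\tilde L}\tilde\Gamma_l^{\tilde F}(\tilde W(x),u)\qquad\text{for all }u.
$$
Move all terms to one side, group those with proportional quadratic forms, and apply Lemma \ref{lem:sep}. By genericity, each group contains at most one term from each side. Hence the nonzero terms on the two sides are in bijection, and corresponding terms are equal and have proportional forms.

The pair $(J_L,\tilde J_{\tilde L})$ is matched, and all its terms are nonzero. Thus $L=\tilde L$, and there is a permutation $\pi_x$ of $\{0,\dots,L-1\}$ such that $Q_k$ is proportional to $\tilde Q_{\pi_x(k)}$ at $x$.

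\emph{Order of the layers.} The normalized metrics are continuous and distinct on $V$, so $\pi_x$ is locally constant. Therefore $\overline Q_k$ is matched with the normalized metric of index $\pi_x(k)$ in the second network. By Lemma \ref{lem:order}, the two sides have $k$ and $\pi_x(k)$ nonzero terms respectively. Hence $\pi_x(k)=k$. For every matched pair we conclude that
\begin{equation}
\label{eq:termwise}
\Gamma_l^F(W(x),\cdot)=\tilde\Gamma_l^{\tilde F}(\tilde W(x),\cdot),\qquad 1\le l\le L.
\end{equation}

\emph{Metrics.} Put $s_L=1$ and $s_{l-1}=(s_l^2c_l/\tilde c_l)^{1/(2\nu)}$. We prove (\ref{eq:metric}) by downward induction, the case $l=L$ being given. Assume it for $l$. Let $x\in V$, and let $e$ be a vector with $J_le\ne0$ at $x$. Then $F=|J_le|^2$ and $\tilde F=s_l^{-2}|\tilde J_le|^2$ are matched. Since $\nabla_lF=2(J_le)(J_{l-1}e)^T$, equation (\ref{eq:termwise}) at $u=e$ reads
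$$
4c_l\,|J_le|^2\,|J_{l-1}e|^{2\nu}=4\tilde c_l\,s_l^{-2}\,|J_le|^2\,|\tilde J_{l-1}e|^{2\nu}.
$$
Thus $|\tilde J_{l-1}e|=s_{l-1}|J_{l-1}e|$. By continuity this holds for all $e$ and all $x\in U$, which completes the induction. Its last step gives $s_0=1$, that is, $\tilde c_1=s_1^2c_1$.

Finally, take $F=J_Le$ and $\tilde F=\tilde J_Le$ with $|e|=1$. Then $\Gamma_1^F(W,e)=c_1\|W_L\cdots W_2\|^2$, so (\ref{eq:termwise}) yields (\ref{eq:psi}). The statement about random networks follows from Proposition \ref{prop:regular}, applied for each integer $m$.
\end{proof}

\begin{rmk}
Priors of different depths give mutually singular laws to $f|_U$, however small $U$ is. Otherwise a maximal coupling would make the two outputs agree on $U$ with positive probability.
\end{rmk}

If a layer is no wider than those before it, its metric determines it locally. The remaining issue is to cross the set where the representation folds.

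\begin{thm}
\label{thm:bounded}
Let two networks satisfy Assumption $(\mathcal A)$, and let $U$ be open and connected. Almost surely on $\{f=\tilde f\text{ on }U\}$, the following holds for every $l<L$ with $d_l=\min_{k\le l}d_k$ and $\tilde d_l=\min_{k\le l}\tilde d_k$. We have $d_l=\tilde d_l$. On each connected component of the open dense set $R=\{x\in U:\rank Dh_l(x)=d_l\}$,
\begin{equation}
\label{eq:rigid}
\tilde h_l=s_lOh_l+b
\end{equation}
for some orthogonal matrix $O$ and some vector $b$. If $\nu>2$, then (\ref{eq:rigid}) holds on all of $U$ with a single pair $(O,b)$.
\end{thm}

\begin{proof}
Comparing ranks in (\ref{eq:metric}) at a generic point gives $d_l=\tilde d_l=:n$. Near a point of $R$, choose $C^1$ coordinates $(y,z)$ ranging over a box, with $y=h_l$. By (\ref{eq:metric}), $D\tilde h_l$ and $Dh_l$ have the same kernel. Hence $\tilde h_l=s_l\phi(y)$, where $\phi$ is a $C^1$ map with orthogonal Jacobian. Both $\phi$ and its local inverse are $1$-Lipschitz on small balls, so $\phi$ is locally a rigid motion. The pair $(O,b)$ is unique because $Dh_l$ is onto. It is therefore constant on each component of $R$.

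Now let $\nu>2$. Let $P(W)$ be the determinant of the first $n$ columns of $J_l$. This polynomial is nonzero, because $d_k\ge n$ for $k\le l$. It is affine in each entry of $W$, because changing one entry changes $J_l$ by a multiple of a matrix of rank at most one. For a nondegenerate Gaussian variable $\xi$ and $0<\theta<1$, we have $\sup_b\mathbb E|a\xi+b|^{-\theta}\le C|a|^{-\theta}$. Induction on the number of variables shows that, given the specification,
$$
\mathbb E|P(W(x))|^{-\theta}<\infty,
$$
and this expectation does not depend on $x$.

Fix distinct rational points $x,x'$ and put $p(t)=P(W(x+t(x'-x)))$ for $t\in[0,1]$. Then $p\in C^{1+\beta}$ for some $\beta\in(0,1)$. We argue as in Bulinskaya's lemma \citep{AW09}. If $p$ and $p'$ have a common zero, then for some integer $M$ and every $N$ there is $0\le j\le N$ with $|p(j/N)|\le MN^{-1-\beta}$. For fixed $M$ and $N$, this has probability $O(N^{1-\theta(1+\beta)})$, which tends to zero if $\theta$ is close to $1$. So almost surely, on every such segment, the zeros of $p$ are simple and hence finite in number. Also $p(0)p(1)\ne0$ almost surely.

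Take such a segment inside $U$, and write $J(t)$ and $\tilde J(t)$ for $Dh_l$ and $D\tilde h_l$ along it. The block matrix $H(t)=[J(t),J'(t)]$ has rank $n$ for every $t$. Otherwise some $\ell\ne0$ would satisfy $\ell^TJ(t+\tau)=o(\tau)$, which would give $p(t+\tau)=o(\tau)$. Away from the zeros of $p$, differentiating (\ref{eq:rigid}) gives
$$
O=s_l^{-1}\,[\tilde J,\tilde J']\,H^T(HH^T)^{-1}.
$$
The right-hand side is continuous on the whole segment and locally constant off a finite set. It is therefore constant. Any two rational points of $U$ are joined by a chain of such segments, so $O$ is the same at all of them. Thus $D\tilde h_l=s_lO\,Dh_l$ on $U$, and (\ref{eq:rigid}) follows by integration.
\end{proof}

\begin{rmk}
Theorems \ref{thm:metric} and \ref{thm:bounded} remain true if the layers have affine mean functions, as in \citet{SD17}. Such a mean adds a constant to $W_l$, which affects none of the arguments above.
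\end{rmk}

\subsection{Observation on the Whole Input Space}

We now remove the restrictions on the order of the widths and on $\nu>2$ by taking $U=\R^{d_0}$. For a network of depth $L\ge2$, put
$$
G=g_L\circ\cdots\circ g_2,\qquad \Psi(y)=\|DG(y)\|^2,\quad y\in\R^{d_1}.
$$
By (\ref{eq:psi}), the output determines $\Psi\circ g_1$ up to a constant factor. The function $\Psi$ is one derivative rougher than $g_1$. We show that, for this reason, its values along $g_1$ reveal where in the hidden space they were read.

For each $\nu$, fix a non-integer $\alpha\in(1,\nu)$ so close to $\nu$ that
\begin{equation}
\label{eq:alpha}
\alpha\beta>\nu-1,\qquad\text{where }\beta=\min(\alpha-1,1).
\end{equation}
This is possible because $\nu\min(\nu-1,1)>\nu-1$. The function $\Psi$ is locally $\beta$-H\"older.

\begin{defn}[Recognizable map]
A $C^1$ map $\zeta:\R^{d_0}\to\R^{d_1}$ is recognizable by $\Psi$ if, for every open $V\subset\R^{d_0}$, every $\zeta^*\in C^\alpha(V,\R^{d_1})$ with $\Psi\circ\zeta^*=\Psi\circ\zeta$ on $V$ equals $\zeta$ on $V$.
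\end{defn}

By the Arzel\`a--Ascoli theorem, the pairs $(\zeta,\Psi)$ that fail this condition form a countable union of closed sets. In particular, the condition is measurable.

\begin{prop}
\label{prop:recog}
Fix a specification in Assumption $(\mathcal A)$ with $L\ge2$. Let $\zeta$ be a deterministic $C^1$ map with $\partial_1\zeta(x)\ne0$ at every rational $x$. Then $\zeta$ is almost surely recognizable by $\Psi$.
\end{prop}

\begin{proof}
Write $n=d_1$ and $DG(y)=A(y)Dg_2(y)$. Here $A(y)$ is the Jacobian of $g_L\circ\cdots\circ g_3$ at $g_2(y)$, or the identity if $L=2$. The derivative of $\|A\,Dg_2\|^2$ with respect to the $(1,1)$ entry of $Dg_2$ is
$$
\Theta(y)=2\big(A(y)^TA(y)Dg_2(y)\big)_{11}.
$$
This function is continuous. At a fixed $y$ it is a nonzero polynomial in independent Gaussian variables. So almost surely $\Theta(\zeta(x))\ne0$ for all rational $x$, and we work on this event.

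Suppose that $\zeta$ is not recognizable. Then some $\zeta^*$ as in the definition differs from $\zeta$ at a rational point $x$. Restrict both maps to the line $x+te_1$, and put $\gamma(t)=\zeta(x+te_1)$. We can find rationals $r,\tau>0$ and integers $M,M'$ such that
\begin{equation}
\label{eq:curve}
|\gamma(t)-\gamma(0)|\le r/2,\qquad|\gamma(t)-\gamma(t')|\ge|t-t'|/M\qquad\text{for }t,t'\in[0,\tau],
\end{equation}
and such that the following event $E$ occurs. Let $B$ be the open ball of radius $r$ about $\gamma(0)$, and let $\mathcal C$ be the set of curves $[0,\tau]\to\R^n\setminus B$ of $C^\alpha$ norm at most $M$. The event $E$ requires that:
\begin{itemize}
\item $|\Theta\circ\gamma|\ge1/M$ on $[0,\tau]$;
\item $\Psi$ is $\beta$-H\"older with constant $M'$ on $\{|y|\le M\}$;
\item $\Psi\circ\gamma=\Psi\circ\gamma^*$ on $[0,\tau]$ for some $\gamma^*\in\mathcal C$.
\end{itemize}
There are countably many choices of $(x,r,\tau,M,M')$. It thus suffices to fix one that satisfies (\ref{eq:curve}) and to prove that $\mathbb P(E)=0$. Below, constants do not depend on the large integer $N$.

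\emph{Number of competing curves.} By (\ref{eq:alpha}), we may choose $\rho$ with $(\nu-1)/\beta<\rho<\alpha$. A ball of $C^\alpha([0,\tau])$ has metric entropy $O(\varepsilon^{-1/\alpha})$ in the uniform norm \citep[Theorem 2.7.1]{VW96}. Hence $\mathcal C$ has a deterministic $N^{-\rho}$-net $\mathcal C_N\subset\mathcal C$ with $\log|\mathcal C_N|=O(N^{\rho/\alpha})=o(N)$.

\emph{Randomness along $\gamma$.} Put $t_i=i\tau/N$ and $y_i=\gamma(t_i)$ for $1\le i\le N$. Take a smooth $\varphi$ supported in $\{|y|\le\tau/(3M)\}$ with $\varphi(0)=0$ and $\nabla\varphi(0)=e_1$. Define
$$
\varphi_i(y)=N^{-\nu}\varphi(N(y-y_i)).
$$
By (\ref{eq:curve}), for large $N$ these functions have disjoint supports inside $B$. For each integer $j\ge0$ we therefore have
$$
\Big\|\sum_ia_i\varphi_i\Big\|_{H^j}^2\le C_jN^{2j-2\nu-n}\sum_ia_i^2.
$$
H\"older's inequality on the Fourier side extends this bound to $j=\nu+n/2$. So the Cameron--Martin Gram matrix of the $\varphi_i$ is at most $CI$. By (F2), the first coordinate of $g_2$ equals $g^\circ+\sum_i\xi_i\varphi_i$, where $\xi$ is independent of $g^\circ$ and has a density bounded by $C^N$.

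\emph{Probability of a match.} Condition on $g^\circ$, the other coordinates of $g_2$, and $g_3,\dots,g_L$. This fixes $\Psi$ outside $B$. It also fixes $g_2(y_i)$, and hence $A(y_i)$. The matrix $Dg_2(y_i)$ is fixed except for the term $N^{1-\nu}\xi_i$ in its $(1,1)$ entry. Thus $\Psi(y_i)=p_i(\xi_i)$ for a fixed polynomial $p_i$ of degree at most two, and $p_i'(\xi_i)=N^{1-\nu}\Theta(y_i)$.

On $E$, some $\eta\in\mathcal C_N$ satisfies
$$
|p_i(\xi_i)-\Psi(\eta(t_i))|\le M'N^{-\rho\beta}\quad\text{and}\quad|p_i'(\xi_i)|\ge N^{1-\nu}/M\qquad\text{for all }i.
$$
Each $p_i$ has at most two intervals of monotonicity. For a given $\eta$, these conditions therefore confine $\xi_i$ to a set of length at most $4MM'N^{\nu-1-\rho\beta}$. A union bound gives
$$
\mathbb P(E)\le e^{o(N)}\big(CN^{\nu-1-\rho\beta}\big)^N.
$$
Since $\rho\beta>\nu-1$, the right-hand side tends to zero.
\end{proof}

Under Assumption $(\mathcal A)$, the maps $g_1$ and $G$ are independent given the specification. By (F1), (F3), Proposition \ref{prop:recog} and Fubini's theorem, a network of depth at least two almost surely has the following property.
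\begin{description}
\item[(R4)] There is a Mat\'ern-type law $\mu$ of smoothness $\nu$ to which the law of $g_1(z+\cdot)$ converges as in (F3). Both $g_1$ and $\mu$-almost every $\zeta$ are recognizable by $\Psi$.
\end{description}

\begin{rmk}
\label{rmk:inv}
Properties (R1)--(R4) are preserved when $g_1$ is replaced by $g_1\circ S$ for a linear similarity $S$. For (R3), substitute $(x,u)\mapsto(Sx,Su)$. This replaces $C_1(u)$ by $S^TC_1(Su)S$, which again has the form (\ref{eq:C}). For (R4), note that $S$ maps centered balls to centered balls and preserves the class of Mat\'ern-type laws.
\end{rmk}

We can now state the main result.

\begin{thm}
\label{thm:global}
Let two networks satisfy Assumption $(\mathcal A)$. Almost surely on $\{f=\tilde f\text{ on }\R^{d_0}\}$, they have the same smoothness, depth and widths, and there are linear similarities $S_1,\dots,S_{L-1}$ such that
\begin{equation}
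\label{eq:global}
\tilde g_l=S_l\circ g_l\circ S_{l-1}^{-1}\quad\text{on }\R^{d_{l-1}},\qquad1\le l\le L,
\end{equation}
where $S_0$ and $S_L$ are identities. If the specifications agree, every $S_l$ is orthogonal.
\end{thm}

\begin{proof}
It suffices to treat two deterministic networks with the same output whose tails are all regular, and whose tails of depth at least two satisfy (R4). Theorem \ref{thm:metric} gives $\nu=\tilde\nu$ and $L=\tilde L$. We use induction on $L$, the case $L=1$ being trivial. Let $L\ge2$ and write $s=s_1$.

\emph{Step 1: a coupling of the two Gaussian laws.} Let $Z$ be the set of pairs $(\zeta,\tilde\zeta)$ of $C^1$ maps such that
$$
G\circ\zeta=\tilde G\circ\tilde\zeta,\qquad\Psi\circ\zeta=s^2\,\tilde\Psi\circ\tilde\zeta,\qquad D\tilde\zeta^TD\tilde\zeta=s^2D\zeta^TD\zeta.
$$
It is closed and invariant under simultaneous translations of the input. By Theorem \ref{thm:metric}, it contains $(g_1,\tilde g_1)$. Consider the law of $(g_1(z+\cdot),\tilde g_1(z+\cdot))$ for $z$ uniform on the ball of radius $T=1,2,\dots$. By (R4), its marginals converge to $\mu$ and $\tilde\mu$. These laws are therefore tight. Let $\Lambda$ be a limit point. It is concentrated on $Z$ and has marginals $\mu$ and $\tilde\mu$.

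\emph{Step 2: from lengths to distances.} Fix $x\ne x'$. Let $B$ be the closed ball that has the segment $[x,x']$ as a diameter, and let $V$ be its complement. Under $\tilde\mu$, the map $\tilde\zeta$ belongs to $C^\alpha$ and is recognizable by $\tilde\Psi$. So two copies of $\tilde\zeta$ that are conditionally independent given $\tilde\Psi\circ\tilde\zeta|_V$ coincide on $V$. It follows that $\tilde\zeta|_V$ is almost surely a measurable function of $\tilde\Psi\circ\tilde\zeta|_V$. Under $\Lambda$, the latter equals $s^{-2}\Psi\circ\zeta|_V$. Since $x$ and $x'$ lie in the closure of $V$, there is a measurable $\Phi$ with
$$
|\tilde\zeta(x)-\tilde\zeta(x')|=\Phi(\zeta|_V)\qquad\Lambda\text{-almost surely}.
$$
Put $x_t=x+t(x'-x)$. A distance is at most the length of a connecting curve, and on $Z$ the lengths for $\tilde\zeta$ are $s$ times those for $\zeta$. Hence
\begin{equation}
\label{eq:length}
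\Phi(\zeta|_V)\le s\int_0^1\Big|\frac d{dt}\zeta(x_t)\Big|\,dt\qquad\text{for }\mu\text{-almost every }\zeta.
\end{equation}

Let $\psi$ be a smooth $\R^{d_1}$-valued map with compact support in the interior of $B$. By (F2), inequality (\ref{eq:length}) remains true almost everywhere with $\zeta+\psi$ in place of $\zeta$. Its left-hand side does not change. Choose countably many $\psi$ such that the functions $\frac d{dt}\psi(x_t)$ are dense among the functions in $L^1([0,1],\R^{d_1})$ with integral zero. The infimum of the right-hand side over these $\psi$ is $s|\zeta(x)-\zeta(x')|$. Therefore
$$
|\tilde\zeta(x)-\tilde\zeta(x')|\le s\,|\zeta(x)-\zeta(x')|\qquad\Lambda\text{-almost surely}.
$$
Exchanging the two networks gives the reverse inequality. Taking rational $x,x'$ and using continuity, we find that $\Lambda$-almost surely equality holds for all $x,x'$.

\emph{Step 3: removal of the first layer.} By (F3), we may choose a pair $(\zeta,\tilde\zeta)\in Z$ for which this equality holds and for which both maps have dense range and spatial mean zero. The map $\zeta(x)\mapsto\tilde\zeta(x)/s$ extends to a surjective isometry from $\R^{d_1}$ to $\R^{\tilde d_1}$. Hence $d_1=\tilde d_1$ and $\tilde\zeta=S_1\zeta+b$, where $S_1$ is a linear similarity of ratio $s$. Spatial averaging gives $b=0$.

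By the definition of $Z$ and the density of the range of $\zeta$,
$$
G=\tilde G\circ S_1\quad\text{and}\quad\Psi=s^2\,\tilde\Psi\circ S_1\qquad\text{on }\R^{d_1}.
$$
For the original first layers, this yields
$$
\Psi\circ(S_1^{-1}\tilde g_1)=s^2\,\tilde\Psi\circ\tilde g_1=\Psi\circ g_1.
$$
Since $g_1$ is recognizable, $\tilde g_1=S_1g_1$.

The networks $(g_2,\dots,g_L)$ and $(\tilde g_2\circ S_1,\tilde g_3,\dots,\tilde g_L)$ have the same output on $\R^{d_1}$. By Remark \ref{rmk:inv}, the induction hypothesis applies to them, and (\ref{eq:global}) follows. Finally $\tilde h_l=S_lh_l$, so by (\ref{eq:metric}) the ratio of $S_l$ is $s_l$. This ratio equals $1$ when the specifications agree.
\end{proof}

\begin{rmk}
The remaining ambiguity cannot be reduced. For a fixed specification, the action (\ref{eq:global}) of $O(d_1)\times\cdots\times O(d_{L-1})$ preserves both the prior and $f$. By Theorem \ref{thm:global}, the conditional law of the network given $f$ is therefore exactly the uniform law on one orbit of this compact group.
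\end{rmk}

\section{Application: Posterior Consistency for Hidden Representations}
\label{sec:post}

Draw a network from a prior that satisfies Assumption $(\mathcal A)$, and observe
$$
Y_i=f(X_i)+\epsilon_i,\qquad i=1,2,\dots
$$
The $X_i$ are i.i.d.\ with law $P_X$, and the $\epsilon_i$ are i.i.d., integrable and centered. The two sequences are independent of each other and of the network. Let $U$ be a nonempty connected open subset of the support of $P_X$. We write $\Pi_N$ for the posterior given $N$ observations, and mark a draw from it with a tilde.

\begin{thm}
\label{thm:posterior}
Let $K\subset U$ be compact and let $\varepsilon>0$. Almost surely, the $\Pi_N$-probability of each of the following events tends to $1$.
\begin{description}
\item[(1)] $\tilde L=L$, $|\tilde\nu-\nu|<\varepsilon$, and $\inf_{s>0}\sup_K\|s\,D\tilde h_l^TD\tilde h_l-Dh_l^TDh_l\|<\varepsilon$ for all $l<L$.
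\item[(2)] Provided that $U=\R^{d_0}$: all widths are correct, and $\inf_S\sup_K|S\tilde h_l-h_l|<\varepsilon$ for all $l<L$.
\item[(3)] Provided that $\nu>2$ and $d_0\ge\dots\ge d_{L-1}$ almost surely under the prior: all widths are correct, and $\inf_{S,b}\sup_K|S\tilde h_l+b-h_l|<\varepsilon$ for all $l<L$.
\end{description}
Here $S$ ranges over linear similarities and $b$ over vectors. If the specification is fixed, one may take $s=1$ and $S$ orthogonal.
\end{thm}

\begin{proof}
We use the argument of \citet{D49}. For each rational ball inside $U$, the average of the $Y_i$ with $X_i$ in the ball converges almost surely to the $P_X$-average of $f$ over that ball. Since $f$ is continuous, the infinite data sequence $\mathcal D$ determines $f|_U$ measurably. Two conditionally independent copies of the network given $\mathcal D$ thus have the same output on $U$, and each has the prior as its marginal law.

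Let $T$ be a functional of the network that takes values in a Polish space and agrees almost surely for these two copies. Then the conditional law of $T$ given $\mathcal D$ is a point mass. By martingale convergence, almost surely $\Pi_N(\tilde T\in A)\to\mathbf 1\{T\in A\}$ for all sets $A$ in a countable base. So the posterior mass of every neighborhood of the true value of $T$ tends to $1$.

Enlarge $K$ so that it has nonempty interior. For (1), let $T$ consist of $L$, $\nu$ and the metrics on $K$, each divided by its uniform norm. For (2), let $T$ consist of the widths and the orbits of $h_l/\sup_K|h_l|$ in $C(K,\R^{d_l})/O(d_l)$. For (3), do the same with $h_l-h_l(x_0)$ in place of $h_l$, where $x_0\in K$ is fixed. The two copies agree on these functionals by Theorems \ref{thm:metric}, \ref{thm:global} and \ref{thm:bounded} respectively. For a fixed specification, they also agree without the normalizations.
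\end{proof}

\section{Conclusions and Future Prospects}
\label{sec:concl}

For deep Gaussian processes satisfying Assumption $(\mathcal A)$, we have established the following.
\begin{description}
\item[(1)] One input--output function determines the whole network. For a fixed specification, the compositional uncertainty that survives unlimited data with fully supported inputs is exactly one orthogonal map per hidden layer.
\item[(2)] The depth and the metric of every layer are already visible in an arbitrarily small piece of that function.
\end{description}
Several questions are not answered here.
\begin{description}
\item[(1)] Theorem \ref{thm:posterior} gives no rate. Our proofs use iterated quadratic variations and, for layers that widen, remote regions of the input space. The required sample size may therefore be very large.
\item[(2)] On a bounded domain, we do not know whether a widening layer is determined by the output. Nor do we know whether the local rigid motions of Theorem \ref{thm:bounded} must coincide when $1<\nu<2$.
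\item[(3)] We have not treated input or hidden dimension one, integer $\nu$, $\nu<1$, smoothness that varies between layers, or the squared exponential kernel.
\end{description}

\end{document}
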